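# Compatibility and Testability of Gaussian Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two graphs are commonly attached to $p$ Gaussian random functions. The static graph records conditional dependence among whole curves, and the concurrent, or doubly functional, graph records it among their values at one time. We determine exactly what a static graph implies for finitely many linear features of each curve. Given a graph $G$ and a bound $\kappa$ on the condition number of the process after rescaling each node, the possible covariance matrices form a convex cone described by a linear matrix inequality.

We derive three consequences. First, every connected static graph can generate every continuous path of positive definite concurrent covariance matrices, and we identify the infimum of the condition numbers at which it does so. Second, the cone is the exact boundary of testability for curves of infinite rank observed with Gaussian noise. Inside it, no test of $(G,\kappa)$ has power above its size, while outside it two observations per curve give a consistent test. Third, recovery of the static graph has a signal threshold that does not decrease with the sample size. Suppose that every static edge reaches concurrent partial correlation $\theta$ at some time. Under boundedness and Hölder conditions, $O(\log p)$ sparsely observed subjects suffice when $\theta>(\kappa-1)^2/(\kappa^2+6\kappa+1)$. Below this value no estimator is uniformly consistent, even from complete curves.

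*Some key words:* Conditional independence test; Functional graphical model; Latent variable; Semidefinite programming; Sparsely sampled functional data; Time-varying graph.

## 1. INTRODUCTION

For a nonsingular Gaussian vector, a conditional independence graph is a pattern of zeros in the precision matrix (Lauritzen, 1996), and each zero can be tested. When every node carries a random function, the graph is a pattern of zeros in an operator, while an analysis uses only finitely many features of each curve. The discarded features act as latent variables at every node, and they generally destroy the zeros.

The literature has developed in two directions. Static functional graphical models retain conditional independence between whole curves as their target (Zhu et al., 2016; Li & Solea, 2018; Qiao et al., 2019). Their estimation theory typically includes conditions that control the dependence carried by high-order principal components. The doubly functional graphical model of Qiao et al. (2020) instead attaches a graph to the vector $X(u)$ at each time $u$. Those authors compare the two models informally. They suggest that the static graph may be too dense, and that the evolving graph may reveal structural changes which it misses.

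In this paper, we ask what either graph says about the other, and what data can say about the static graph when the discarded components are not assumed to be negligible. Brain imaging gives a motivating example. Estimated connectivity changes within a second, although the anatomy is fixed. One would like to know whether a given fixed network could have produced the observed sequence of graphs, and whether any data could refute that network.

Some restriction is unavoidable, since Lundborg et al. (2022) showed that conditional independence given an infinite-dimensional Gaussian variable is untestable. The only restriction we place on the dependence is a bound $\kappa$ on a condition number, the functional counterpart of the usual bounded eigenvalue assumption. Table 1 summarizes the results. They are expressed through an index $\kappa_G$, the least condition number with which $G$ can reproduce given covariances.

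Table 1: Main results for Gaussian processes. The conditions are given in Section 3.

| Question | Answer | Result |
|---|---|---|
| Which feature covariances can $(G,\kappa)$ produce? | Exactly the solutions of a linear matrix inequality | Theorem 1 |
| How large is $\kappa_G$? | Explicit bounds in terms of distances in $G$ | Theorem 2 |
| Which evolving graphs can a connected $G$ produce? | Those of any continuous positive definite $\Sigma(\cdot)$, once $\kappa>\sup_u\kappa_G\{\Sigma(u)\}$ | Theorem 3 |
| When can $(G,\kappa)$ be refuted from noisy curves of infinite rank? | If and only if $\kappa_G(X)>\kappa$ | Theorem 4 |
| How precisely can static edges be located? | To an exact graph distance, attained by thresholding concurrent graphs | Theorem 5 |

The set of Markov covariance matrices is generally not convex, and our problem has infinitely many latent variables. The key observation is that the latent variables at a node matter only through that node's predictions of the observed features. Using these predictions as coordinates makes every constraint linear, for every graph.

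## 2. METHODOLOGY

### 2·1. *Notation*

For a matrix $A$, let $|A|_\infty$ be its largest absolute entry and $\|A\|_1$ its largest absolute column sum. We write $\|A\|$ and $\|A\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms, and $\preceq$ for the positive semidefinite order.

A graph $G=(V,E)$ has $V=\{1,\ldots,p\}$ with $p\ge2$, distance $d_G$ and radius $\mathrm{rad}(G)=\min_j\max_kd_G(j,k)$. The set $E^{[r]}$ consists of the pairs with $1\le d_G(j,k)\le r$. An operator with blocks indexed by $V$ is *$G$-sparse* if its $(j,k)$th block vanishes whenever $d_G(j,k)\ge2$. For $\kappa>1$, define

$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad \tau=\operatorname{arccosh}(1/\rho),\qquad \theta_r=\frac1{\cosh(r\tau)}\quad(r=1,2,\ldots).
\tag{1}
$$

Then $\kappa=\coth^2(\tau/2)$, $\theta_1=\rho$ and $\theta_2=(\kappa-1)^2/(\kappa^2+6\kappa+1)$.

### 2·2. *Static and doubly functional graphical models*

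A *Gaussian system* $X=(X_1,\ldots,X_p)$ consists of $p$ collections of jointly Gaussian centred variables. The closed linear span $H_j$ of $X_j$, with covariance as inner product, is assumed separable. The *static graph* omits $(j,k)$ when $X_j$ and $X_k$ are independent given all the other collections.

The correlation operator $R$ on $H_1\oplus\cdots\oplus H_p$ is the self-adjoint operator with $\langle h,Rh\rangle=\mathrm{var}(h_1+\cdots+h_p)$. Put

$$
\kappa(X)=\inf\{\kappa: D\preceq R\preceq\kappa D\ \text{for some block-diagonal } D\}.
\tag{2}
$$

This is the best condition number obtainable by transforming each node separately, so it is unaffected by the decay of the eigenvalues of an individual curve. It is finite exactly when $R$ is boundedly invertible. Let $\mathcal M(G,\kappa)$ be the class of systems with $\kappa(X)\le\kappa$ whose static graph is contained in $G$.

A *process* is a system $\{X_j(u):u\in[0,1]\}$ with continuous covariance functions $C_{jk}(u,v)$. Its concurrent covariance is $\Sigma(u)=C(u,u)$. When $\Theta(u)=\Sigma(u)^{-1}$ exists, its nonzero off-diagonal entries define the *concurrent graph* of Qiao et al. (2020). The absolute concurrent partial correlations are $\pi_{jk}(u)=|\Theta_{jk}(u)|/\{\Theta_{jj}(u)\Theta_{kk}(u)\}^{1/2}$.

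A *feature vector* is $\xi=(\xi_1^{\mathrm T},\ldots,\xi_p^{\mathrm T})^{\mathrm T}\in\mathbb R^m$, where the coordinates of $\xi_j$ belong to $H_j$. Examples are $X(u)$, values on a grid, and principal component scores. For given block sizes, let

$$
\mathcal K(G,\kappa)=\{\mathrm{var}(\xi):\xi\text{ is a feature vector of some member of }\mathcal M(G,\kappa)\}.
$$

For any system $X$, let $\kappa_G(X)$ be the infimum of those $\kappa>1$ for which every feature vector of $X$ has its covariance matrix in $\mathcal K(G,\kappa)$. For a covariance matrix $S$, we write $\kappa_G(S)$ for the index of a $N(0,S)$ vector.

### 2·3. *Testing and estimation*

We use the sampling model of Qiao et al. (2020). For independent copies $X_i$ of a process $X$, we observe the times $U_{ijt}$ and the values

$$
Y_{ijt}=X_{ij}(U_{ijt})+e_{ijt}\qquad(i=1,\ldots,n;\ j\in V;\ t=1,\ldots,T_{ij}).
\tag{3}
$$

The constant $K$ below is the bound in Conditions 1 and 4.

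*Step 1.* For functions $\psi_1,\ldots,\psi_L$ bounded by one, put $Z_{ijt}^l=Y_{ijt}\psi_l(U_{ijt})$. Form the $pL\times pL$ matrix with entries

$$
\widehat S_{jl,kl'}=\frac1{2n}\sum_{i=1}^n\big(Z_{ij1}^lZ_{ik2}^{l'}+Z_{ij2}^lZ_{ik1}^{l'}\big).
\tag{4}
$$

*Step 2.* To test $X\in\mathcal M(G,\kappa)$, take $L=n$ and $\psi_l(u)=\cos\{\pi(l-1)u\}$. Reject if no $S\in\mathcal K(G,\kappa)$ satisfies

$$
|\widehat S-S|_\infty\le\varepsilon_n=8K\left[\left\{\frac{\log(pn)}n\right\}^{1/2}+\frac{\log(pn)}n\right].
\tag{5}
$$

By Theorem 1, this is a semidefinite feasibility problem of size polynomial in $p$ and $n$.

*Step 3.* To estimate the static graph, take the $\psi_l$ in (4) to be the indicators of $L$ equal subintervals of $[0,1]$. Let $\widehat q_l$ be the proportion of the times $U_{i11}$ in the $l$th subinterval, and put $\widehat\Sigma_l=(\widehat S_{jl,kl}/\widehat q_l^{\,2})_{j,k}$. Apply the constrained $\ell_1$-minimization of Cai et al. (2011) to each $\widehat\Sigma_l$. Let $\widehat E$ contain the pairs whose estimated absolute partial correlation exceeds a threshold for some $l$. The tuning constants are specified in Section A·6.

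### 2·4. *Relationship to relevant work*

It is known that reducing the curves can change their graph. The problem is addressed by conditions on the truncation error in Qiao et al. (2019), by partial separability in Zapata et al. (2022), and by regularity conditions on the correlation operator in Waghmare et al. (2023). Lacker et al. (2021) show that interacting diffusions can form a Markov field on path space while their time marginals do not. We know of no earlier description of all the reductions that are possible.

The closest statistical result is the impossibility theorem of Lundborg et al. (2022), which concerns one conditional independence and places no bound on conditioning. Theorem 4 treats every graph and every bound, and finds where impossibility ends. For complete curves, its proof follows their strategy of mixing over null distributions whose dependence is concealed among many coordinates.

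Convex methods for latent variables appear in Chandrasekaran et al. (2012), for a few global factors, and in Kela et al. (2020), for independent latent parents. Our latent variables are local and interact along an arbitrary undirected graph. Replacing unknown operators by Gram matrices is also the idea behind the semidefinite description of quantum query algorithms in Barnum et al. (2003).

The exponential rate $\tau$ in Theorem 2(i) is the classical one of Demko et al. (1984), and our proof uses the conjugation method of Combes & Thomas (1973). We need its sharp form and, more substantially, converses to it. The chains used for the converses resemble the subdivision gadgets of Oliveira & Terhal (2008).

## 3. THEORY

We begin with the population results. Let $\Pi_j$ be the $m\times m$ coordinate projection onto the features of node $j$.

**THEOREM 1.** *Let $G$ be any graph and let $\kappa>1$.*

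*(i) A symmetric $m\times m$ matrix $S$ belongs to $\mathcal K(G,\kappa)$ if and only if there are a symmetric $G$-sparse matrix $J=(J_{jk})$ and a block-diagonal $P\succeq0$, both with $m\times m$ blocks, such that*

$$
P\preceq J\preceq\kappa P,\qquad \sum_{k=1}^pJ_{jk}=S\,\Pi_j\quad(j\in V).
\tag{6}
$$

*In that case $S$ is produced by a member of $\mathcal M(G,\kappa)$ with $\dim H_j\le m$ for all $j$.*

*(ii) The set $\mathcal K(G,\kappa)$ is a closed convex cone and equals $\{S\succeq0:\kappa_G(S)\le\kappa\}$. The inverses of its nonsingular elements also form a convex cone.*

*(iii) Let $X\in\mathcal M(G,\kappa)$, and let $N_1,\ldots,N_p$ be independent of each other and of $X$. If each $F_j$ is a square-integrable vector-valued function of $(X_j,N_j)$, then the covariance matrix of $(F_1,\ldots,F_p)$ belongs to $\mathcal K(G,\kappa)$.*

We make two remarks. First, the Gaussian loglikelihood is concave in the precision matrix. Hence, by part (ii), fitting $\mathcal M(G,\kappa)$ by maximum likelihood to a fixed set of linear features is a convex problem, with no truncation approximation.

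Second, part (iii) covers noise, irregular sampling and nonlinear preprocessing applied separately to each node. For sparse designs, the estimator of Qiao et al. (2020) targets the covariance of nodewise best linear predictors rather than $\Sigma(u)$. That target also lies in $\mathcal K(G,\kappa)$ when $X\in\mathcal M(G,\kappa)$, so it carries valid information about the static graph.

We next give explicit bounds. Suppose that $\kappa(X)<\infty$. Let $Q=R^{-1}$, and let $\bar Q$ have blocks $Q_{jj}^{-1/2}Q_{jk}Q_{kk}^{-1/2}$. Write $\pi_{jk}=\|\bar Q_{jk}\|$ for the largest partial correlation between nodes $j\ne k$, and $\lambda\in(0,1]$ for the bottom of the spectrum of $\bar Q$. Sums and maxima below run over pairs $j\neq k$ with $\pi_{jk}>0$, and equal zero when empty.

**THEOREM 2.** *Let $X$ be a Gaussian system with $\kappa(X)<\infty$, and let $\kappa>1$.*

*(i) If $\kappa_G(X)\le\kappa$, then $\max_{j,k}\pi_{jk}\cosh\{\tau d_G(j,k)\}\le1$.*

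*(ii) Conversely, $\kappa_G(X)\le\kappa$ if either*

$$
\max_j\sum_k\pi_{jk}\cosh\{\tau d_G(j,k)\}\le1
\qquad\text{or}\qquad
\max_j\sum_k\pi_{jk}\big[\cosh\{2\tau d_G(j,k)\}-1\big]\le\lambda .
\tag{7}
$$

*(iii) If the graph of $X$ has degree at most $s$, where $s\geq1$, and $\ell=\max_{j,k}d_G(j,k)/\operatorname{arccosh}(1/\pi_{jk})$, then*

$$
\max(1,2\ell)\le\kappa_G(X)^{1/2}\le1+4\ell\,(s/\lambda)^{1/2}.
\tag{8}
$$

*(iv) If $G$ is connected, then $\kappa_G(X)\le4\,\mathrm{rad}(G)^2\,\kappa(X)$.*

Parts (i) and (ii) coincide when the graph of $X$ is a matching, so each constant $\theta_r$ in (1) is attained. For fixed $s$ and $\lambda$, part (iii) gives $\kappa_G(X)\asymp1+\ell^2$, uniformly in $p$ and $G$. Thus, up to constants, $G$ can imitate a sparse model exactly when it contains short routes between the endpoints of that model's strong edges. It need not contain the edges themselves.

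The next result shows that a static graph imposes no further constraint linking different times.

**THEOREM 3.** *Let $G$ be connected, and let $\Sigma(u)$, $u\in[0,1]$, be a continuous path of positive definite $p\times p$ matrices. Then $\kappa^*=\sup_u\kappa_G\{\Sigma(u)\}$ is finite.*

*(i) Every process with concurrent covariance $\Sigma(\cdot)$ and static graph contained in $G$ has $\kappa(X)\ge\kappa^*$.*

*(ii) For every $\kappa>\kappa^*$, there is a process of finite rank with concurrent covariance exactly $\Sigma(\cdot)$, static graph exactly $G$, and $\kappa(X)\le\kappa$. Its paths have as many continuous derivatives as $\Sigma(\cdot)$.*

Neither graph therefore needs to contain the other. The number and speed of the changes in the concurrent graph are irrelevant to $\kappa^*$. For sparse, well-conditioned concurrent graphs, (8) determines $\kappa^*$ up to a constant factor from the static lengths and the strengths of the concurrent edges.

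For the statistical results we need the following conditions.

*Condition 1.* In (3), the $T_{ij}\ge2$ are finite and nonrandom. The times have a common density $f$ with $K^{-1}\le f\le K$, and the errors are $N(0,\sigma^2)$ with $\sigma>0$. All times, errors and subjects are independent, and $C_{jj}(u,u)+\sigma^2\le K$.

*Condition 2.* Each $C_{jj}$ has infinitely many positive eigenvalues.

*Condition 3.* The operator $R-I$ is Hilbert–Schmidt.

The procedures do not use $f$ or $\sigma$. When $R$ is boundedly invertible, Condition 3 says that the joint law of the curves is equivalent to the product of their marginal laws.

For $\delta>0$, let $\mathcal N_\delta(X)$ be the set of processes $X'\in\mathcal M(G,\kappa)$ such that $C'_{jj}=C_{jj}$ for all $j$ and $\sup_{u,v}|C'(u,v)-C(u,v)|_\infty\le\delta$.

**THEOREM 4.** *Let $G$ be any graph, let $\kappa>1$, and suppose that Condition 1 holds.*

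*(i) If $\kappa_G(X)\le\kappa$ and Condition 2 holds, then for every $n$, every $\delta>0$ and every test $\varphi$ based on (3),*

$$
\mathbb E_X(\varphi)\le\sup_{X'\in\mathcal N_\delta(X)}\mathbb E_{X'}(\varphi).
\tag{9}
$$

*If Condition 3 also holds, then (9) holds for tests based on $n$ complete, noiseless copies of $X$.*

*(ii) The test in Step 2 rejects with probability at most $(pn)^{-1}$ whenever $X\in\mathcal M(G,\kappa)$. For each fixed $X$ with $\kappa_G(X)>\kappa$, it rejects with probability at least $1-(pn)^{-1}$ for all sufficiently large $n$.*

We make three remarks. First, the null processes in (9) have exactly the marginal laws of $X$. Assumptions on the smoothness, eigenvalues or eigenfunctions of the individual curves therefore cannot restore power.

Second, under Conditions 1–3, the hypotheses that can be refuted from complete curves are precisely those that can be refuted from two noisy values per curve.

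Third, one event controls the test simultaneously for all $(G,\kappa)$. One can therefore report a lower confidence bound for $\kappa_G(X)$ instead of choosing $\kappa$ in advance.

Finally, we consider recovery of the static graph.

*Condition 4.* For all $j,u,v$, we have $\mathbb E\{X_j(u)-X_j(v)\}^2\le K|u-v|$ and $\|\Theta(u)\|_1\le K$. Moreover, $\kappa(X)\le\kappa$, and every static edge satisfies $\sup_u\pi_{jk}(u)\ge\theta>0$.

Let $\mathcal P$ be the class of processes satisfying Conditions 1 and 4, and let $E_X$ be the static edge set of $X$.

**THEOREM 5.** *Let $\kappa>1$, and let $r\ge1$ be an integer.*

*(i) If $\theta>\theta_{r+1}$, there is a constant $c$, depending only on $(K,\kappa,\theta,r)$, such that for $n\ge c\log p$ the estimator in Step 3 satisfies*

$$
\inf_{X\in\mathcal P}\mathrm{pr}\big(E_X\subseteq\widehat E\subseteq E_X^{[r]}\big)\ge1-p^{-1}.
$$

*(ii) Suppose that $r\ge2$, $p\ge r+1$, $\theta<\theta_r$, and $K$ exceeds a constant depending only on $(\kappa,\theta,r,\sigma)$. Then for every $n$ and every estimator $\widetilde E$, even one based on complete curves,*

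$$
\inf_{X\in\mathcal P}\mathrm{pr}\big(E_X\subseteq\widetilde E\subseteq E_X^{[r-1]}\big)\le1/2 .
$$

For $\theta_{r+1}<\theta<\theta_r$, the best attainable resolution is thus exactly $r$ steps in the static graph, and thresholding an estimated doubly functional graph attains it. In particular, exact recovery has the threshold $\theta_2$. This contrasts with well-conditioned sparse models for Gaussian vectors, where edges of strength of order $\{(\log p)/n\}^{1/2}$ can be recovered.

Theorems 4(i) and 5(ii) concern uniform guarantees. They do not contradict consistency at a fixed process, or under conditions that limit the dependence in the high-order components. They show how much such conditions contribute.

## 4. EXAMPLES

### 4·1. *Resolution*

Table 2 lists some of the thresholds. If $\kappa\le4$, a concurrent partial correlation above 0·22 at any time certifies a static edge. If we know only that $\kappa\le25$, a value of 0·5 can occur between nodes three steps apart.

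Table 2: Largest partial correlation between features of nodes at static distance $r$.

| $\kappa$ | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
|---|---|---|---|---|
| 4 | 0·600 | 0·220 | 0·074 | 0·025 |
| 9 | 0·800 | 0·471 | 0·246 | 0·125 |
| 25 | 0·923 | 0·742 | 0·545 | 0·380 |

### 4·2. *Graphs that cannot be refuted*

Suppose that Conditions 1 and 2 hold and $\kappa(X)<\infty$. By Theorems 2(iv) and 4(i), a star centred at any prescribed node cannot be refuted once $\kappa\ge4\kappa(X)$. The same holds for any balanced binary tree once $\kappa\ge4\kappa(X)(\log_2p)^2$.

Restricting the degree does not remove the ambiguity. Suppose that the true static graph has degree at most $s$ and that $p\ge2(s^2+1)$. Every node has at least $p/2$ nodes at distance three or more. Hall's theorem therefore gives a permutation $g$ with $g(j)$ at distance at least three from $j$ for every $j$.

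Let $G$ join $g(j)$ to $j$ and to all the true neighbours of $j$. Then $G$ has degree at most $2s+2$ and shares no edge with the true graph. Every true edge has length two in $G$. By (7) and Theorem 4(i), $G$ cannot be refuted once $s\{\cosh(4\tau)-1\}\le\lambda$, a condition that does not involve $p$.

## A. TECHNICAL PROOFS

### A·1. *Preliminary facts*

**LEMMA 1.** *(i) If $\kappa(X)<\infty$, then the infimum in (2) is attained, $R\succeq I/\kappa(X)$, and the static graph omits $(j,k)$ if and only if $(R^{-1})_{jk}=0$.*

*(ii) Let $Q$ be positive, bounded and boundedly invertible on a direct sum of $p$ separable Hilbert spaces. The system with covariance $Q^{-1}$ belongs to $\mathcal M(G,\kappa)$ if and only if $Q$ is $G$-sparse and $D\preceq Q\preceq\kappa D$ for some block-diagonal $D$.*

*(iii) Pooling, node by node, at most countably many independent members of $\mathcal M(G,\kappa)$ gives a member whose graph is the union of their graphs.*

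*Proof.* Since $R_{jj}=I$, any $D$ in (2) satisfies $I/\kappa\preceq D\preceq I$. Weak operator compactness gives attainment, and the lower bound on $R$ follows. The conditional covariance of nodes $j$ and $k$ is a Schur complement of $R$. It is the inverse of the $\{j,k\}$ principal block of $R^{-1}$, so it is block-diagonal exactly when $(R^{-1})_{jk}=0$. This proves (i).

Block-diagonal congruences preserve both sparsity and the existence of $D$, and inversion preserves the latter. This gives (ii). In (iii), the correlation operator is the direct sum of the individual operators. □

In particular, we may *pad* a system by adding independent standard normal variables at any node.

### A·2. *Proof of Theorem* 1

(i) Let $\xi$ be a feature vector of $X\in\mathcal M(G,\kappa)$, with $S=\mathrm{var}(\xi)$. Put $Q=R^{-1}$, and choose a block-diagonal $D$ with $D\preceq Q\preceq\kappa D$. Define maps $B_j,W_j:\mathbb R^m\to H_j$ by

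$$
B_ja=a^{\mathrm T}\Pi_j\xi,\qquad W_ja=\mathbb E(a^{\mathrm T}\xi\mid X_j).
$$

The block $R_{jk}$ is the orthogonal projection from $H_k$ to $H_j$. Hence $W_j=\sum_kR_{jk}B_k$, and so $\sum_kQ_{jk}W_k=B_j$. Set

$$
J_{jk}=W_j^*Q_{jk}W_k,\qquad P_{jj}=W_j^*D_{jj}W_j .
$$

Then $J$ is $G$-sparse and $0\preceq P\preceq J\preceq\kappa P$. Moreover, $\sum_kJ_{jk}=W_j^*B_j$. This equals $S\Pi_j$, because $\langle W_jb,B_ja\rangle=\mathrm{cov}(b^{\mathrm T}\xi,a^{\mathrm T}\Pi_j\xi)$. Thus (6) holds.

Conversely, suppose that (6) holds. Then $J$ and $P$ have the same range, namely $\bigoplus_j\mathrm{range}(P_{jj})$, and $J$ is positive definite on it. Let $\zeta=(\zeta_1,\ldots,\zeta_p)$ be Gaussian on this range with precision $J$. By Lemma 1, $\zeta\in\mathcal M(G,\kappa)$, and each node has dimension at most $m$.

Let $\mathbf 1$ be the vertical stack of $p$ identity matrices of order $m$. By (6),

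$$
\xi=\mathbf 1^{\mathrm T}J\zeta=\sum_j\Pi_jS\zeta_j .
$$

The $j$th block of $\xi$ depends only on $\zeta_j$, so $\xi$ is a feature vector. With $J^+$ denoting the Moore–Penrose inverse,

$$
\mathrm{var}(\xi)=\mathbf 1^{\mathrm T}JJ^+J\mathbf 1=\mathbf 1^{\mathrm T}J\mathbf 1=\sum_jS\Pi_j=S .
$$

(ii) The constraints (6) are linear and homogeneous in $(S,J,P)$, so $\mathcal K(G,\kappa)$ is a convex cone. If $\Theta=S^{-1}$ exists, multiply every block of $J$ and $P$ on both sides by $\Theta$. This turns (6) into the equivalent system with $\Pi_j\Theta$ in place of $S\Pi_j$, which is linear in $\Theta$.

Now let $S_i\in\mathcal K(G,\kappa_i)$, with $S_i\to S$ and $\kappa_i\to\kappa$. By (i), padding and a choice of orthonormal bases, $S_i=B_i^{\mathrm T}R_iB_i$. Here $B_i$ is block-diagonal, and $R_i$ is a correlation matrix of order $pm$ with identity diagonal blocks and $G$-sparse inverse. Also $D_i\preceq R_i\preceq\kappa_iD_i$ for a block-diagonal $D_i$.

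The matrices $R_i,R_i^{-1},D_i$ are bounded, and $\|B_i\|_{\mathcal S}^2=\mathrm{tr}(S_i)$. Passing to a convergent subsequence shows that $S\in\mathcal K(G,\kappa)$. This proves closedness and the statement about $\kappa_G$.

(iii) Centre the $F_j$. The residuals $F_j-\mathbb E(F_j\mid X_j)$ are uncorrelated across nodes and with every square-integrable function of $X$. They contribute a block-diagonal covariance matrix, which lies in $\mathcal K(G,\kappa)$. We may therefore assume that $F_j$ is a function of $X_j$.

Let $H$ be the closed span of all the $H_j$. The Wiener chaos isometry (Janson, 1997, Chapter 4) maps each coordinate of $F_j$ into

$$
\bigoplus_{\nu\ge1}H_j^{\otimes\nu}\subseteq H_j\otimes\mathcal F\subseteq H\otimes\mathcal F,\qquad \mathcal F=\bigoplus_{\nu\ge0}H^{\otimes\nu},
$$

and preserves all covariances. The spaces $H_j\otimes\mathcal F$ are the node spaces of countably many pooled independent copies of $X$. Lemma 1(iii) completes the proof. □

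### A·3. *Proof of Theorem* 2

For $r\ge1$ and vectors $y_0,\ldots,y_r$ in a Hilbert space, define

$$
q_z(y)=\frac{\sinh(r\tau)}{\tanh\tau}\sum_{i=1}^r\big(|y_{i-1}|^2+|y_i|^2-2z\langle y_{i-1},y_i\rangle\big).
$$

**LEMMA 2.** *We have $q_{-1}(y)\ge0$, $q_1(y)\ge|y_0-y_r|^2$, and*

$$
\min_{y_1,\ldots,y_{r-1}}q_\rho(y)=\cosh(r\tau)\big(|y_0|^2+|y_r|^2\big)-2\langle y_0,y_r\rangle .
$$

*Proof.* The forms $q_{\pm1}$ are sums of squares. The bound for $q_1$ follows from the Cauchy–Schwarz inequality and $\sinh(r\tau)\ge r\tanh\tau$.

The form $q_\rho$ is coercive. Its minimizer solves $y_{i-1}+y_{i+1}=2y_i\cosh\tau$, so

$$
y_i=\frac{y_0\sinh\{(r-i)\tau\}+y_r\sinh(i\tau)}{\sinh(r\tau)}.
$$

At this point, the sum in $q_\rho$ equals $\langle y_0,y_0-\rho y_1\rangle+\langle y_r,y_r-\rho y_{r-1}\rangle$. The result follows from

$$
y_0-\rho y_1=\frac{\tanh\tau}{\sinh(r\tau)}\{y_0\cosh(r\tau)-y_r\}
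$$

and the corresponding identity at the other end. □

*Proof of part* (i). Fix $j$ and an integer $N$, and let $g(l)=\min\{d_G(j,l),N\}$. Let $F$ and $Z$ multiply block $l$ by $e^{\tau g(l)}$ and $(-1)^{g(l)}$, respectively. Both commute with block-diagonal maps.

First consider a member of $\mathcal M(G,\kappa)$. After a block-diagonal congruence, its precision is $I-A$, where $A$ is $G$-sparse and $\|A\|\le\rho$. Since $g$ changes by at most one along an edge,

$$
\frac{FAF^{-1}+F^{-1}AF}2=\frac{\cosh\tau+1}2A-\frac{\cosh\tau-1}2ZAZ .
$$

The right-hand side has norm at most $\rho\cosh\tau=1$. Subtracting it from $I$ and multiplying on both sides by $F$ gives $F^2(I-A)+(I-A)F^2\succeq0$. Apply the congruence by $(I-A)^{-1}$ and then by the block-diagonal feature map. We obtain $F^2S+SF^2\succeq0$ for every $S\in\mathcal K(G,\kappa)$.

If $\kappa_G(X)\le\kappa$, this applies to the covariance of any $(h_1,\ldots,h_p)$ with $h_l\in H_l$. Hence $F^2R+RF^2\succeq0$, and therefore $F^2Q+QF^2\succeq0$. Equivalently, the operator with blocks $\cosh[\tau\{g(l)-g(l')\}]\bar Q_{ll'}$ is positive semidefinite. Its $\{j,k\}$ principal block gives $\pi_{jk}\cosh\{\tau g(k)\}\le1$. Now let $N\to\infty$.

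*Proof of part* (ii). Let $x_j$ range over $H_j$. For each $j<k$ with $\pi_{jk}>0$, choose a walk $j=v_0,\ldots,v_r=k$ in which consecutive vertices are equal or adjacent in $G$. Take its length $r=r_{jk}$ to be $d_G(j,k)$ under the first condition in (7), and $2d_G(j,k)$ under the second.

Put $y_0^{jk}=x_j$ and $y_r^{jk}=-\bar Q_{jk}x_k/\pi_{jk}$, so that $|y_r^{jk}|\le|x_k|$. For $0<i<r$, assign to node $v_i$ a new variable $y_i^{jk}$ ranging over a copy of $H_j$. Consider the quadratic form

$$
\mathcal Q_z=\sum_j|x_j|^2+\sum_{j<k}\pi_{jk}\Big\{q_z(y^{jk})-\cosh(r_{jk}\tau)\big(|y_0^{jk}|^2+|y_r^{jk}|^2\big)\Big\}.
$$

Its operator is $D-zA$, with $D$ block-diagonal and $A$ being $G$-sparse. The form $\mathcal Q_\rho$ is coercive in the new variables, and by Lemma 2 its minimum over them is $\langle x,\bar Qx\rangle$. Thus $D-\rho A$ is positive and boundedly invertible, with Schur complement $\bar Q$. The system with this precision contains a copy of $X$, node by node.

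It remains to show that $\mathcal Q_{\pm1}\ge0$. This gives $(1-\rho)D\preceq D-\rho A\preceq(1+\rho)D$, which places the enlarged system in $\mathcal M(G,\kappa)$.

Under the first condition in (7), the claim follows at once from $q_{\pm1}\ge0$. Under the second, Lemma 2 gives

$$
\mathcal Q_1\ge\langle x,\bar Qx\rangle-\sum_{j<k}\pi_{jk}\{\cosh(r_{jk}\tau)-1\}\big(|x_j|^2+|x_k|^2\big)\ge0 .
$$

In this case every $r_{jk}$ is even. Changing the sign of $y_i^{jk}$ for odd $i$ then transforms $\mathcal Q_1$ into $\mathcal Q_{-1}$.

*Proof of part* (iii). The cases $\ell=0$ and $\ell=\infty$ follow directly from (ii) and (i). Otherwise, part (i) requires $\tau\le1/\ell$. For the converse, let $a=(\lambda/s)^{1/2}\le1$ and $\tau=a/(2\ell)$. Since $\cosh(ax)-1\le a^2\cosh x$, each summand in the second condition of (7) is at most $a^2$. That condition therefore holds, and

$$
\coth\{1/(2\ell)\}\le\kappa_G(X)^{1/2}\le\coth\{a/(4\ell)\}.
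$$

Now use $\max(1,1/x)\le\coth x\le1+1/x$.

*Proof of part* (iv). Let $b=\mathrm{rad}(G)$. Take $\kappa_0>\kappa(X)$, with corresponding constants $\rho_0$ and $\tau_0$, and define $\kappa$ by $\tau=\tau_0/(2b)$.

It suffices to treat feature vectors whose coordinates are linearly independent within each node. After nodewise rescaling, such a vector has precision $I-\rho_0A$ with $\|A\|\le1$. Diagonalization shows that $A$ is a convex combination of symmetric orthogonal matrices. By Theorem 1(ii), we may assume that $A$ is itself orthogonal.

For each $j$, choose a walk of length $b$ from $j$ to a fixed centre of $G$, allowing repeated vertices. Introduce vectors $v_1,\ldots,v_b,w_1,\ldots,w_{b-1}\in\mathbb R^m$, and put $v_0=w_0=x$. Assign the $j$th blocks of $v_i$ and $w_i$ to the $i$th vertex of the walk from $j$. Consider the chain of length $2b$ with form

$$
q_z(v_0,\ldots,v_b,Aw_{b-1},\ldots,Aw_0).
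$$

By orthogonality, $A$ enters only through $\langle v_b,Aw_{b-1}\rangle$. This term links the centre to itself and its neighbours. The form again has operator $D-zA'$, with $D$ block-diagonal and $A'$ being $G$-sparse, and it is nonnegative at $z=\pm1$.

At $z=\rho$, its minimum over the new variables is $2\cosh(\tau_0)\,x^{\mathrm T}(I-\rho_0A)x$. As in part (ii),

$$
\kappa_G(X)\le\coth^2\{\tau_0/(4b)\}\le4b^2\coth^2(\tau_0/2)=4b^2\kappa_0,
$$

where the second inequality uses the concavity of $\tanh$ on $[0,\infty)$. Let $\kappa_0$ decrease to $\kappa(X)$. □

### A·4. *Proof of Theorem* 3

**LEMMA 3.** *If $G$ is connected, $S$ is positive definite and $\kappa_G(S)<\kappa$, then $S$ is an interior point of $\mathcal K(G,\kappa)$.*

*Proof.* Realize $S$ by a finite-dimensional member of $\mathcal M(G,\kappa_0)$, with $\kappa_0<\kappa$, having the features among its coordinates. Then $\Theta=S^{-1}$ is a Schur complement of its precision matrix. Subtract a small $\epsilon>0$ from the diagonal entries of that matrix belonging to the features. The result is the precision of a member of $\mathcal M(G,\kappa)$, so $(\Theta-\epsilon I)^{-1}\in\mathcal K(G,\kappa)$.

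By Theorem 2(ii), $(\epsilon I+\Delta)^{-1}\in\mathcal K(G,\kappa)$ for every sufficiently small symmetric $\Delta$. Convexity of the cone of inverses gives $(\Theta+\Delta)^{-1}\in\mathcal K(G,\kappa)$. □

*Proof of Theorem* 3. Finiteness of $\kappa^*$ follows from Theorem 2(iv). Part (i) holds because $X(u)$ is a feature vector.

For (ii), Lemma 3 and compactness allow us to cover the path by the interiors of finitely many cubes of positive definite matrices in $\mathcal K(G,\kappa)$. Let $S_1,\ldots,S_N$ consist of their vertices and one further matrix. The latter is chosen to have ordinary condition number at most $\kappa$ and an inverse whose graph is exactly $G$. The path lies in the interior $\mathcal O$ of the cone generated by the $S_a$.

There are smooth functions $w_a>0$ on $\mathcal O$ with $\sum_aw_a(S)S_a=S$. Indeed, subtracting a small multiple of $\sum_aS_a$ shows that each point of $\mathcal O$ has a representation with positive weights. Since the $S_a$ span the symmetric matrices, these weights extend affinely to a neighbourhood. A smooth partition of unity combines the local choices.

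By Theorem 1 and padding, we can realize $S_a$ as the covariance of the first coordinates of a nonsingular system $\zeta^a\in\mathcal M(G,\kappa)$ with $p$ coordinates per node. For the additional matrix, use the padded $N(0,S_a)$ vector itself. Let $\widetilde\zeta^a$ be a copy of $\zeta^a$, with all $2N$ systems independent. Put

$$
\begin{aligned}
\zeta^a(u)&=\zeta^a\cos(a\omega u)+\widetilde\zeta^a\sin(a\omega u),\\
\widetilde\zeta^a(u)&=-\zeta^a\sin(a\omega u)+\widetilde\zeta^a\cos(a\omega u).
\end{aligned}
$$

At each $u$, these are again independent copies of $\zeta^a$. With $\psi_l(u)=\cos\{\pi(l-1)u\}$, define

$$
X_j(u)=\sum_{a=1}^N\Big\{g_a(u)\,\zeta_{j1}^a(u)+\epsilon\sum_{l=2}^p\psi_l(u)\,\widetilde\zeta_{jl}^a(u)\Big\}.
$$

The concurrent covariance is $\sum_ag_a(u)^2S_a+\epsilon^2\Lambda(u)$, where $\Lambda$ is smooth and does not depend on $\omega$, $\epsilon$ or the $g_a$. For small $\epsilon>0$, take

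$$
g_a(u)=\big[w_a\{\Sigma(u)-\epsilon^2\Lambda(u)\}\big]^{1/2}.
$$

The concurrent covariance is then exactly $\Sigma(u)$, and the paths have the stated smoothness.

It remains to identify $H_j$. For each $a$, the functions $g_a,\epsilon\psi_2,\ldots,\epsilon\psi_p$ are linearly independent, since only $g_a$ has nonzero integral. Up to signs, the coefficients of the $2Np$ underlying variables in $X_j(u)$ are these functions multiplied by $\cos(a\omega u)$ or $\sin(a\omega u)$. By the Riemann–Lebesgue lemma, their Gram matrix tends to a nonsingular block-diagonal matrix as $\omega\to\infty$.

For large $\omega$, therefore, $H_j$ is the span of all these variables. Lemma 1(iii) shows that $\kappa(X)\le\kappa$ and that the static graph is $G$. □

### A·5. *Proof of Theorem* 4

**LEMMA 4.** *Let $W_\nu$ be a standard Wishart matrix of fixed order $n$ with $\nu$ degrees of freedom. For every fixed symmetric $A$, the total variation distance between the laws of $W_\nu$ and $W_\nu-A$ tends to zero as $\nu\to\infty$.*

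*Proof.* When $W_\nu+A$ is positive definite, the likelihood ratio evaluated at $W_\nu$ is

$$
\det(I+W_\nu^{-1}A)^{(\nu-n-1)/2}\exp\{-\mathrm{tr}(A)/2\}.
$$

Since $W_\nu/\nu\to I$ in probability, the ratio tends to one in probability. The total variation distance is the expectation of the positive part of one minus the ratio, so it tends to zero. □

**LEMMA 5.** *Under Condition 1, the expectation $S_L$ of (4) is the covariance matrix of the features $\xi_{jl}=\int X_j(u)\psi_l(u)f(u)\,du$. For $x>0$,*

$$
\mathrm{pr}\big\{|\widehat S-S_L|_\infty>4K(x/n)^{1/2}+2Kx/n\big\}\le2p^2L^2e^{-x}.
$$

*Proof.* The two factors in each product have independent times and errors, also when $j=k$. This gives the expectation. Given the times, each $Y_{ijt}$ is centred Gaussian with variance at most $K$. Each symmetrized product in (4) therefore has $\nu$th absolute moment at most $\nu!(2K)^\nu$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with variance parameter $8nK^2$ and scale $2K$, and a union bound give the result. □

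*Proof of part* (i). Write the Karhunen–Loève expansion as $X_j=\sum_l\omega_{jl}^{1/2}z_{jl}\phi_{jl}$, with standardized scores $z_{jl}$. By Condition 2, we may take all $\omega_{jl}>0$.

Fix $M$. By Theorem 1, a finite-dimensional $\zeta\in\mathcal M(G,\kappa)$ contains a copy of the first $M$ scores of all nodes. After padding, node $j$ of $\zeta$ has an orthonormal basis consisting of these $M$ scores and a row vector $\eta_j$ of a common length $b$.

Let $N\ge b$, and let $O_1,\ldots,O_p$ be orthogonal matrices of order $N$. Define new scores for node $j$ as follows. The first $M$ are those in $\zeta$. The next $N$ are $(\eta_j,\gamma_j)O_j$, where $\gamma_j$ consists of $N-b$ new independent standard normal variables. All remaining scores are also new independent standard normal variables.

Insert these scores into the expansion to obtain a process $X'$. Its marginal laws are those of $X$. Its node spaces are padded versions of those of $\zeta$, so $X'\in\mathcal M(G,\kappa)$. By Mercer's theorem,

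$$
\epsilon_M^2=\max_j\sup_u\sum_{l>M}\omega_{jl}\phi_{jl}(u)^2\to0\qquad(M\to\infty).
$$

The leading scores of $X$ and $X'$ have the same joint law. Hence $\sup_{u,v}|C'-C|_\infty\le4K^{1/2}\epsilon_M$, uniformly in $N$ and the $O_j$, and $X'\in\mathcal N_\delta(X)$ for large $M$.

Given the times, the data in (3) are Gaussian of fixed dimension, with covariance at least $\sigma^2I$. Their laws under $X'$ therefore converge in total variation to their law under $X$. This proves (9) for discrete data.

For complete curves, it suffices to compare the laws of the scores. Let $X^{(M)}$ retain the first $M$ scores of $X$ and replace all the others by independent standard normal variables. Its correlation operator $R_M$ satisfies $\|R_M-R\|_{\mathcal S}\to0$, by Condition 3.

Both operators are bounded below by $I/\kappa$, since $\kappa_G(X)\le\kappa$. The Kullback–Leibler divergence between the two laws of any finite set of scores is thus at most $\kappa^2\|R_M-R\|_{\mathcal S}^2/2$. Finite sets of scores generate the whole $\sigma$-field. By Pinsker's inequality, the law of $n$ copies of $X^{(M)}$ converges in total variation to that of $n$ copies of $X$.

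Now fix $M$ and draw the $O_j$ independently from Haar measure, using the same matrices for all subjects. Condition on the $n$ copies of $\zeta$. The middle scores then form independent $n\times N$ matrices $(A_j,\Gamma_j)O_j$, where $A_j$ is the fixed $n\times b$ matrix of the $\eta_j$, and $\Gamma_j$ is standard Gaussian. Under $X^{(M)}$, the same representation holds with $A_j$ replaced by an independent standard Gaussian matrix.

A random matrix whose law is invariant under right orthogonal multiplication can be generated from its Gram matrix by a fixed Markov kernel. Here the Gram matrix is $A_jA_j^{\mathrm T}+W_{N-b}$. By Lemma 4 and dominated convergence, the mixture of the laws of $n$ copies of $X'$ converges in total variation to the law of $n$ copies of $X^{(M)}$ as $N\to\infty$.

The expectation of $\varphi$ under this mixture is at most the right-hand side of (9). Let first $N$ and then $M$ tend to infinity.

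*Proof of part* (ii). Apply Lemma 5 with $L=n$ and $x=4\log(pn)$. It gives $|\widehat S-S_n|_\infty\le\varepsilon_n$ with probability at least $1-(pn)^{-1}$. Under the null hypothesis, $S_n\in\mathcal K(G,\kappa)$, which proves the bound on the size.

The functions $\psi_lf$ span a dense subspace of $L_2[0,1]$, so the $\xi_{jl}$ span a dense subspace of $H_j$. If every $S_L$ belonged to $\mathcal K(G,\kappa)$, closedness would give $\kappa_G(X)\le\kappa$. Under the alternative, therefore, some $S_{L_0}$ has entrywise distance $\delta_0>0$ from the cone.

Deleting features preserves membership of the cone. On the event above, the test thus rejects whenever $n\ge L_0$ and $2\varepsilon_n<\delta_0$. □

### A·6. *Proof of Theorem* 5

(i) Fix $\eta>0$. Let $I_l$ be the $l$th subinterval and $q_l=\int_{I_l}f\ge(KL)^{-1}$. For $u,v,v'\in I_l$, Conditions 1 and 4 give $|C_{jk}(v,v')-\Sigma_{jk}(u)|\le2KL^{-1/2}$. The same bound holds with $C_{jk}(v,v')$ replaced by its weighted average $(S_L)_{jl,kl}/q_l^2$.

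Choose $L$ so that this bound is at most $\eta/2$. By Lemma 5 and Hoeffding's inequality for the $\widehat q_l$, if $n\ge c(K,\eta)\log p$, then with probability at least $1-p^{-1}$,

$$
\max_l\sup_{u\in I_l}|\widehat\Sigma_l-\Sigma(u)|_\infty\le\eta .
$$

We use the following deterministic result (Cai et al., 2011; see also Qiao et al., 2020, Lemma 25 of the Supplementary Material). If the tuning parameter $\mu$ is at least $\|\Theta\|_1|\widehat\Sigma-\Sigma|_\infty$, then constrained $\ell_1$-minimization gives $|\widehat\Theta-\Theta|_\infty\le4\|\Theta\|_1\mu$.

With $\mu=K\eta$, the error is at most $4K^2\eta$. Since $K^{-1}\le\Theta_{jj}(u)\le K$, we can choose $\eta$ so that all partial correlations are estimated with error at most $(\theta-\theta_{r+1})/3$. Use the threshold $(\theta+\theta_{r+1})/2$.

Condition 4 ensures that every static edge is selected. For a pair outside $E_X^{[r]}$, Theorem 2(i) applied to $X(u)$ gives $\pi_{jk}(u)\le\theta_{r+1}$ for all $u$. Such a pair is therefore not selected.

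(ii) Let $G$ be the path $1,\ldots,r+1$, with the remaining nodes isolated. Adding the edge $(1,r+1)$ gives a cycle. For each edge $a$ of the cycle, let $\xi^a\in\mathbb R^p$ be Gaussian with unit variances, correlation $\theta_r$ on that edge, and all other correlations zero. Take these vectors to be independent.

Choose smooth functions $\chi_a$ and times $u_a$ with $\sum_a\chi_a^2=1$ and $\chi_a(u_a)=1$. Choose infinitely many smooth orthonormal functions $\phi_l$ orthogonal to all the $\chi_a$, and constants $b_l>0$ with $\sum_lb_l^2\|\phi_l\|_{C^1}^2\le1$. With new independent standard normal variables $g_{jl}$, put

$$
X_j(u)=\sum_a\chi_a(u)\xi_j^a+\epsilon\sum_lb_lg_{jl}\phi_l(u).
$$

Every coefficient can be recovered from $X_j$ by a linear functional. The static graph of $X$ is thus the cycle, Conditions 2 and 3 hold, and $\kappa(X)\le(1+\theta_r)/(1-\theta_r)\le\kappa$.

For small $\epsilon>0$, edge $a$ has concurrent partial correlation strictly above $\theta$ at $u_a$. Also $\Sigma(u)\succeq(1-\theta_r)I$, so the block structure gives $\|\Theta(u)\|_1\le(r+1)^{1/2}/(1-\theta_r)$. Hence $X\in\mathcal P$, with strict inequality in the bound on $\|\Theta(u)\|_1$, once $K$ is large enough independently of $p$.

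Each $\xi^a$ has one correlated pair, at distance at most $r$ in $G$. The first condition in (7) and convexity give $\kappa_G(X)\le\kappa$.

For sufficiently small $\delta$, every $X'\in\mathcal N_\delta(X)$ also belongs to $\mathcal P$. Indeed, its marginal laws are those of $X$, its edges are among those of $G$, and the two strict inequalities above persist. For such an $X'$, the pair $(1,r+1)$ lies outside $E_{X'}^{[r-1]}$.

Let $\varphi$ be the indicator that $(1,r+1)\in\widetilde E$. Success of $\widetilde E$ requires $\varphi=1$ under $X$ and $\varphi=0$ under every $X'\in\mathcal N_\delta(X)$. If $\beta$ is the infimum over $\mathcal P$ of the success probability, then (9) gives $\beta\le1-\beta$. □
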